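# Unbiased Annealing without Particle Interaction: Parallel Time Nearly Linear in the Global Barrier for Mixing Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed importance sampling (AIS) needs no communication between particles, while annealed sequential Monte Carlo (SMC) needs far fewer sequential steps. In the performance model of Syed, Bouchard-Côté, Chern and Doucet, the step counts are of order $\Lambda^2$ and $\Lambda$, where $\Lambda$ is the global barrier. We show that one estimator can have both advantages. Workers regenerate a single annealing trajectory from a shared seed, run independent backward moves from it, and pool one number per level at the end. The estimator is exactly unbiased for all invariant kernels whose reversals can be simulated. It has a fixed run time and stores $O(1)$ states per worker. Given a barrier-equalising schedule and kernels with $L^2$ relaxation time $\tau$, $O(\Lambda/\epsilon^2)$ workers reach mean relative error $\epsilon$ in $O(\tau\Lambda\log(2\Lambda/\epsilon))$ steps each. This needs no performance model, moment bound or condition number. The construction also gives stable likelihood estimates, without communication, for uniformly mixing state space models. Two black-box lower bounds delimit the result for polynomially many workers. If workers share neither states nor randomness, exact unbiasedness can force nearly quadratic time. If modes split repeatedly along the path, the absence of communication can force it too.

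## 1 Introduction

AIS (Neal, 2001) and SMC samplers (Del Moral et al., 2006) estimate the normalising constant $Z$ of a target $\pi=\gamma/Z$ by moving particles through distributions that join a tractable reference $\eta$ to $\pi$. Their estimates are unbiased however badly the Markov kernels mix. This allows independent runs to be averaged, gives valid stochastic lower bounds on $\log Z$, and justifies pseudo-marginal algorithms.

Syed et al. (2024) compare the two methods through the global barrier $\Lambda$, the length of the annealing path. Under idealised independence assumptions, they derive a phase diagram for $T\sim\Lambda^{\alpha_T}$ steps and about $\Lambda^{\alpha_\rho}$ resampling events. Annealed SMC needs exponentially many particles when $\alpha_T+\alpha_\rho<2$. A user must therefore choose between about $\Lambda$ steps with frequent synchronisation and about $\Lambda^2$ steps with none. Their GPU experiments show how much avoiding synchronisation can save. This paper asks whether the trade-off belongs to unbiased estimation itself or only to that algorithm.

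We show that, when the kernels mix, it belongs only to the algorithm. Section 2 defines *replicated annealing*, in which workers exchange nothing until a final sum. Section 3 bounds its mean absolute error, first for arbitrary kernels and then under $L^2$ mixing and an overlap condition. Section 4 shows that, with an optimal schedule of $T\ge2\Lambda$ levels and $O(\tau\log(T/\epsilon))$ kernel steps per level, $N$ workers have relative error at most
$$3\sqrt{\Lambda^2/(NT)}+\epsilon/2 .$$
Thus the particle count of the stable regime is available throughout $1\le\alpha_T\le2$ without interaction.

Section 4 also separates two functions of resampling through black-box lower bounds. The first is to give many samples a common ancestor. Accurate estimators that are unbiased for every invariant kernel need this, but a shared seed supplies it. The second is to select among modes that keep splitting, and a shared seed cannot replace that. Section 5 treats modes that are separated from the start, and state space models whose densities are bounded above and below.

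If bias is accepted, estimators without interaction are classical: one multiplies level-wise averages from separate chains (Štefankovič et al., 2009; Liu et al., 2024; Guo et al., 2026). Their validity depends on the chains having mixed. For unbiased particle methods, Whiteley et al. (2016) and Heine and Whiteley (2017) study how stability depends on the amount of interaction. The closest finite-sample bounds are those of Le Fay et al. (2026), which we compare with ours in Section 3.3. The weight identity we use has several precedents, credited in Section 2.3.

## 2 Replicated annealing

Let $\gamma_0=\eta,\gamma_1,\dots,\gamma_T=\gamma$ be measures with masses $Z_t\in(0,\infty)$, where $Z_0=1$ and $Z_T=Z$. Write $\pi_t=\gamma_t/Z_t$ and $[T]=\{1,\dots,T\}$. The state space may depend on $t$.

### 2.1 Forward and backward moves

A *forward move* at level $t$ takes a state $x$ and returns a random state $x'$ and weight $w\ge0$. A *backward move* takes $x'$ and returns a random weight $w\ge0$. In both cases put $W=wZ_{t-1}/Z_t$.

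Let $\mathsf P_t$ be the law of $(x',W)$ for a forward move from $x\sim\pi_{t-1}$. Let $\mathsf Q_t$ be its law for a backward move from $x'\sim\pi_t$. We call the moves *balanced* if
$$\mathrm d\mathsf Q_t=W\,\mathrm d\mathsf P_t.\tag{1}$$
The forward and backward kernels of an SMC sampler, with their incremental weight, satisfy (1) by definition. Here the backward kernel must also be simulated.

**Window moves.** Suppose $\gamma_t\ll\gamma_{t-1}$ on a common space. Put $g_t=\mathrm d\gamma_t/\mathrm d\gamma_{t-1}$ and $G_t=\mathrm d\pi_t/\mathrm d\pi_{t-1}$. Let $K_t$ be $\pi_t$-invariant with time reversal $K_t^*$, so $K_t^*=K_t$ for reversible kernels. Fix an integer $m\ge1$.

- *Forward.* Run $K_{t-1}$ from $y_1=x$ to obtain $y_1,\dots,y_m$, and set $w=m^{-1}\sum_jg_t(y_j)$. Choose an index $I$ with probability proportional to $g_t(y_I)$, or $I=1$ if $w=0$. Draw $x'\sim K_t^m(y_I,\cdot)$.
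- *Backward.* Choose $I$ uniformly in $[m]$ and draw $y_I\sim(K_t^*)^m(x',\cdot)$. Complete $y_1,\dots,y_m$ by running $K_{t-1}^*$ to the left of $I$ and $K_{t-1}$ to the right. Return $w=m^{-1}\sum_jg_t(y_j)$.

Each move uses fewer than $2m$ kernel steps. With reservoir sampling for $I$, each stores $O(1)$ states. For $m=1$ the forward move is an AIS step. The selection from a window is that of waste-free SMC with one chain (Dau and Chopin, 2022).

### 2.2 Algorithm

> **Algorithm 1: Replicated annealing**
>
> Draw $X_0\sim\eta$. For $t\in[T]$:
> 1. Apply the forward move to $X_{t-1}$, obtaining $(X_t,w_t^1)$.
> 2. Apply the backward move to $X_t$ independently $N-1$ times, obtaining $w_t^2,\dots,w_t^N$.
>
> Return $X_T$ and
> $$\hat Z=\prod_{t\in[T]}\hat w_t,\qquad \hat w_t=\Big(\frac1N\sum_{n\in[N]}\frac1{w_t^n}\Big)^{-1},$$
> with $\hat w_t=0$ if some $w_t^n=0$.

We call the output of step 1 the *spine* and the output of step 2 the *replicas*. The spine never depends on the replicas. Each worker can therefore regenerate it from a shared seed and draw its own replica from a private seed. The only collective operation is a final sum of vectors of length $T$.

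The direction of the replicas matters. To average forward samples, the workers would have to agree on which sample survives. Backward replicas are all attached to the same $X_t$, so there is nothing to choose.

### 2.3 Estimators

**Proposition 1.** *Window moves are balanced. For any balanced moves, any $N\ge1$ and any measurable $f\ge0$,*
$$\mathbb E[\hat Zf(X_T)]=Z\,\pi(f).$$
*In particular, $\hat Z$ is unbiased.*

The proof uses the exchangeability argument of Besag and Clifford (1989). Related reciprocal averages appear in linked importance sampling (Neal, 2005), in averaged acceptance ratios (Andrieu, Doucet et al., 2018), and in auxiliary-variable inference (Sobolev and Vetrov, 2019; Lew et al., 2022). The closest precedent is the coupled reverse AIS of Brekelmans et al. (2022), which takes one harmonic mean over complete trajectories. Jun et al. (2012) replay particles from shared seeds, but exchange weights at every step. Our contribution is to show that averaging level by level removes the need for interaction, and to quantify when it does.

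## 3 Analysis with a finite schedule

### 3.1 A bound for arbitrary moves

Fix a threshold $a\in[0,1)$, and let $\mu_t$ be the law of $x'$ under $\mathsf P_t$. Define
$$c_t=\mathbb E_{\mathsf P_t}\Big[\frac1{\max(W,a)}\Big]-1,\qquad p_t=\mathsf P_t(W<a),\qquad \delta_t=\sup_A|\mu_t(A)-\pi_t(A)|.$$
All three quantities concern a single move started in equilibrium.

**Theorem 1.** *For any balanced moves and any $N\ge1$,*
$$\mathbb E\Big|\frac{\hat Z}Z-1\Big|\le2\Big(\frac1N\sum_{t\in[T]}c_t+(T+2)\sum_{t\in[T]}(p_t+\delta_t)\Big)^{1/2}.$$

For example, take $a=0$, mutually absolutely continuous levels, and AIS steps with kernels $K_t^s$, where $K_t$ is reversible. Then $c_t=\mathrm{Var}_{\pi_t}[1/G_t]$. Moreover, $4\delta_t^2$ is at most the stationary lag-$2s$ autocovariance of the scalar $1/G_t$ under $K_t$. So it suffices that the weights decorrelate, even if the states do not. This is a quantitative counterpart of the efficient local exploration assumption of Syed et al. (2024).

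### 3.2 Assumptions

With $a=0$, the term $c_t$ can be infinite, for instance when the support shrinks. Windows solve this by making small weights exponentially rare. We use two assumptions.

**Assumption 1 (Mixing).** There is an integer $\tau\ge1$ such that $\|K_t^\tau f\|_{L^2(\pi_t)}\le\frac1{16}\|f\|_{L^2(\pi_t)}$ whenever $\pi_t(f)=0$ and $0\le t\le T$.

**Assumption 2 (Overlap).** For all $t\in[T]$, the Hellinger distance $H_t=\big(\int(\sqrt{\pi_t}-\sqrt{\pi_{t-1}})^2\big)^{1/2}$ is at most $1/4$.

Reversible kernels with absolute spectral gap at least $\mathrm{gap}$ satisfy Assumption 1 with $\tau=\lceil3/\mathrm{gap}\rceil$.

### 3.3 Non-asymptotic error for mixing kernels

Let $\chi_t^2=\mathrm{Var}_{\pi_{t-1}}[G_t]$, which may be infinite.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Use window moves with $m=\ell\tau$ for an integer $\ell\ge1$. Then, for every $N\ge1$,*
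$$\mathbb E\Big|\frac{\hat Z}Z-1\Big|\le6\Big(\frac1N\sum_{t\in[T]}\min\Big\{H_t^2,\frac{2\chi_t^2}\ell\Big\}\Big)^{1/2}+6T\Big(\frac56\Big)^{\ell/2}.\tag{2}$$
*Each worker makes fewer than $4T\ell\tau$ kernel steps.*

For $\epsilon\in(0,1)$, the last term of (2) is at most $\epsilon/2$ when
$$\ell=\lceil11\log(12T/\epsilon)\rceil.\tag{3}$$
If the $\chi_t^2$ are also bounded, then $N=O(1+T/(\ell\epsilon^2))$ workers give error $\epsilon$. The total work is then $O(\tau T^2/\epsilon^2)$, with no logarithmic factor.

For comparison, Le Fay et al. (2026) prove $O(\tau T^3/\epsilon^2)$ for waste-free SMC under a spectral gap and bounded $\chi^2$ divergences. Their quadratic bound for standard SMC is stated in terms of a $\beta$-mixing time, and that algorithm resamples at every level.

## 4 The large barrier limit

### 4.1 Error bounds with an optimal schedule

Let $\pi_\beta(x)$ be positive, continuous in $\beta\in[0,1]$, and continuously differentiable in $\beta\in(0,1)$. For MCMC kernels, the local and global barriers are
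$$\lambda(\beta)=\big(\mathbb E_{\pi_\beta}[(\partial_\beta\log\pi_\beta)^2]\big)^{1/2},\qquad\Lambda=\int_0^1\lambda(\beta)\,\mathrm d\beta.$$
Assume $1\le\Lambda<\infty$. An *optimal schedule* $\beta_{0:T}$ gives each interval the same share $\Lambda/T$ of this integral.

**Corollary 1.** *Take an optimal schedule with $T\ge2\Lambda$, and suppose Assumption 1 holds. Use window moves with $m=\ell\tau$ and $\ell$ as in (3). Then*
$$\mathbb E\Big|\frac{\hat Z}Z-1\Big|\le3\sqrt{\frac{\Lambda^2}{NT}}+\frac\epsilon2 .$$
*In particular, $T=\lceil2\Lambda\rceil$ and $N=\lceil18\Lambda/\epsilon^2\rceil$ give error at most $\epsilon$, with $O(\tau\Lambda\log(2\Lambda/\epsilon))$ kernel steps per worker.*

The path need not be geometric. The bound involves neither moments of the weights nor the condition number $\sup\lambda^2/\inf\lambda^2$.

### 4.2 Stability without interaction

In the setting of Corollary 1, let $T=\lceil2\Lambda^{\alpha_T}\rceil$ with $1\le\alpha_T\le2$. Then $N=\lceil18\Lambda^{2-\alpha_T}/\epsilon^2\rceil$ workers suffice. In the performance model, annealed SMC needs about $\Lambda^{2-\alpha_T}$ resampling events to reach this particle count.

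In the basic Gaussian example, the variance itself can be computed with its leading constant.

**Proposition 2.** *Let $\pi_\beta=\mathcal N(\beta\Lambda,1)$ and $\beta_t=t/T$, with $T\ge\Lambda$. Let $K_t$ sample exactly from $\pi_t$, and take $m=1$. Then, uniformly in $N\ge1$,*
$$\log\Big(1+\mathrm{Var}\Big[\frac{\hat Z}Z\Big]\Big)=\frac{\Lambda^2}{NT}\big(1+O(\Lambda/T)\big).$$

Here AIS has relative variance $(e^{\Lambda^2/T}-1)/N$. Replication moves the factor $1/N$ into the exponent.

### 4.3 Lower bounds

A *black-box algorithm* creates states by drawing from $\eta$ or by applying a kernel to a state it already holds. It may choose these calls adaptively. It observes only the ratios of the unnormalised densities at its states. The *family* of a reference draw consists of that draw and all states descended from it.

**A common ancestor is necessary.** For a finitely supported probability $\rho$ on $\mathbb R$, consider states $(\theta,x)\in\mathbb R^2$ and
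$$\eta=\rho(\mathrm d\theta)\,\mathcal N(\mathrm dx;\theta,1),\qquad\gamma_\beta=e^{\beta\Lambda x}\eta.$$
Let $K_\beta$ keep $\theta$ and redraw $x\sim\mathcal N(\theta+\beta\Lambda,1)$. These kernels are reversible. When $\rho$ is the point mass at zero, this is the problem of Proposition 2.

**Theorem 3.** *Suppose a black-box estimator $\hat Z$ is unbiased for every such $\rho$. When $\rho$ is the point mass at zero, the following hold.*

*(a) If it makes at most $n$ reference draws and each family has at most $k$ states, then*
$$\mathrm{Var}\Big[\frac{\hat Z}Z\Big]\ge\frac{e^{\Lambda^2/k}-1}n,\qquad\mathbb E\Big|\frac{\hat Z}Z-1\Big|\ge2-2\sqrt n\,e^{-\Lambda^2/(8k)}.$$

*(b) If it creates at most $n$ states in total, then $\mathrm{Var}[\hat Z/Z]\ge e^{\Lambda^2/n}-1$.*

By (a), mean relative error at most one requires a family of at least $\Lambda^2/(4\log4n)$ states. If workers share neither states nor randomness, one worker must create that whole family. In Algorithm 1, all workers contribute to the same family. In Proposition 2 they create $NT+1$ distinct states, so (b) shows that the leading constant there is optimal.

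**Splitting modes can require communication.** A *non-interacting scheme* consists of $N$ workers and a final function of their observations. Each worker, viewed alone, is a black-box algorithm. Their random inputs may be coupled in any way, and the output may be biased.

**Theorem 4.** *For all integers $J,L\ge1$, there are two annealing problems with $T=JL+1$ levels and the same reversible kernels such that:*

*(a) On both, SMC with $N$ particles and multinomial resampling at every level has relative variance at most $e^{40T/N}-1$.*

*(b) Suppose a non-interacting scheme creates at most $k\le L^2/64$ states per worker. If, on each problem, it has relative error at most $1/10$ with probability at least $2/3$, then $N\sqrt k\ge e^{J/32}/3$.*

Take $J=\lceil\log^2L\rceil$. Then SMC succeeds with $T$ steps and $O(T)$ particles, whereas polynomially many non-interacting workers need $T^{2-o(1)}$ steps. So no non-interacting black-box method can match SMC for all kernels.

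### 4.4 High-dimensional scaling

Consider $d$ independent copies of a fixed problem whose kernels satisfy Assumption 1 for every $\beta$. The barrier becomes $\sqrt d\,\Lambda$. The product kernels satisfy Assumption 1 with the same $\tau$, by the orthogonal decomposition of $L^2$ over subsets of coordinates. At fixed accuracy, Corollary 1 gives the last row below. The first two rows are the predictions of the performance model.

| Method | Sequential sweeps | Resampling synchronisations | Memory if run serially |
|---|---|---|---|
| AIS | $O(d)$ | none | $O(d)$ |
| Annealed SMC | $O(\sqrt d)$ | $O(\sqrt d)$ | $O(d^{3/2})$ |
| Replicated annealing | $O(\sqrt d\log d)$ | none | $O(d)$ |

## 5 Methods

### 5.1 Separated modes

Syed et al. (2024) note that resampling can lose modes, and suggest AIS as a remedy at the price of about $\Lambda^2$ steps. When the modes are separated throughout the path, that price can be avoided.

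**Corollary 2.** *Let $\mathcal A$ be a finite partition whose cells are preserved by every $K_t$ and $K_t^*$. Suppose Assumptions 1 and 2 hold for the problem restricted to each cell with $\pi(A)>0$, and that the right side of (2) is at most $\epsilon$ for each such cell. Then the average $\bar Z$ of $M$ independent runs with these window moves satisfies*
$$\mathbb E\Big|\frac{\bar Z}Z-1\Big|\le\epsilon+\Big(\frac1M\Big[\sum_{A:\,\pi(A)>0}\frac{\pi(A)^2}{\eta(A)}-1\Big]\Big)^{1/2}.$$

The algorithm does not need to know the partition. The intermediate masses $\pi_t(A)$ do not enter the bound and may be exponentially small.

### 5.2 State space models

Fix $x_0$. Let $f_t(x_{t-1},x_t)$ be transition densities with respect to a probability measure, and let $g_t(x_t)$ be observation likelihoods. The likelihood of the data is the mass $Z$ of $\gamma_T$, where
$$\gamma_t(x_{1:t})=\prod_{i\le t}f_i(x_{i-1},x_i)\,g_i(x_i).$$

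**Theorem 5.** *Suppose all $f_t$ and $g_t$ take values in $[1/b,b]$. For every $N\ge2$, there are balanced moves for which Algorithm 1 satisfies*
$$\mathrm{Var}\Big[\frac{\hat Z}Z\Big]\le\exp\Big(\frac{8b^{12}T}N\Big)-1 .$$
*The moves only simulate transitions and evaluate likelihoods. Each worker does so $O_b(T\log^3N)$ times.*

For $N\ge T$, this is the $O(T/N)$ relative variance of the interacting particle filter (Cérou et al., 2011). Each worker uses $O_b(\log N)$ local particles, and different workers never interact.

### 5.3 Scope

Our accuracy bounds take the schedule as given, and choosing $m$ requires a bound on $\tau$. Unbiasedness needs neither to be correct, so both may be tuned on earlier independent rounds. Theorem 2 controls mean absolute error, not variance. We do not treat $\alpha_T<1$, and we report no numerical experiments.

## A Supplement for Section 2

### Proof of Proposition 1

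Consider a forward window move from $\pi_{t-1}$. The product of $W$ and the conditional probability of $I=i$ is $G_t(y_i)/m$. By stationarity, the window can be generated from $y_i\sim\pi_{t-1}$ by running $K_{t-1}^*$ to the left and $K_{t-1}$ to the right. Multiplying by $G_t(y_i)$ changes the law of $y_i$ to $\pi_t$. Finally,
$$\pi_t(\mathrm dy)K_t^m(y,\mathrm dx')=\pi_t(\mathrm dx')(K_t^*)^m(x',\mathrm dy).$$
Summing over $i$ gives (1).

Now take any balanced moves, and run level $t$ of Algorithm 1 from $X_{t-1}\sim\pi_{t-1}$. Put
$$\psi=\frac{N/W^1}{\sum_n1/W^n}$$
if all the weights are positive, and $\psi=0$ otherwise. Then $\hat w_tZ_{t-1}/Z_t=W^1\psi$.

By (1), weighting by $W^1$ produces the law under which $X_t\sim\pi_t$ and all $N$ weights come from independent backward moves. Under that law the weights are almost surely positive, because $\mathsf Q_t(W=0)=0$. They are exchangeable given $X_t$, so $\psi$ has conditional mean one. Therefore
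$$\int\gamma_{t-1}(\mathrm dx)\,\mathbb E[\hat w_tf(X_t)\mid X_{t-1}=x]=\gamma_t(f).$$
Level $t$ depends on the past only through $X_{t-1}$. Induction gives $\mathbb E[\hat w_1\cdots\hat w_tf(X_t)]=\gamma_t(f)$ for all $t$. ∎

## B Supplement for Section 3

### B.1 Proof of Theorem 1

We may assume all $c_t$ are finite. Let $R=\hat Z/Z$. Since $\mathbb ER=1$, Cauchy–Schwarz gives
$$(\mathbb E|R-1|)^2\le\mathbb E(\sqrt R-1)^2\;\mathbb E(\sqrt R+1)^2=4\big(1-(\mathbb E\sqrt R)^2\big)\le8\big(1-\mathbb E\sqrt R\big).\tag{4}$$
It remains to bound $\mathbb E\sqrt R$ from below.

Define an auxiliary run by inserting a correction after each forward move. The correction keeps the new state with probability $\min(1,\pi_t/\mu_t)$, using densities with respect to $\pi_t+\mu_t$. Otherwise it redraws the state from the normalised measure $(\pi_t-\mu_t)_+$. It maps $\mu_t$ to $\pi_t$ and redraws with probability $\delta_t$. The replicas and the next forward move start from the corrected state. Couple this run with Algorithm 1 so that they agree until the first redraw.

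By induction, the corrected state at level $t$ has law $\pi_t$. In the auxiliary run, $W_t^1$ therefore has its $\mathsf P_t$ law, and $W_t^n$ has its $\mathsf Q_t$ law for $n\ge2$. By (1), $\mathbb E[1/W_t^n]=\mathsf P_t(W>0)\le1$ for $n\ge2$. Define, in that run,
$$S=\sum_{t\in[T]}\Big[\frac1N\Big(\frac1{\max(W_t^1,a)}+\sum_{n=2}^N\frac1{W_t^n}\Big)-1\Big].$$
Then $S\ge-T$ and $\mathbb ES\le N^{-1}\sum_tc_t$.

Let $E$ be the event that no redraw occurs and that $W_t^1\ge a$ for all $t$. Then $\Pr(E^c)\le\Delta$, where $\Delta=\sum_t(p_t+\delta_t)$. On $E$, the inequality $\log u\le u-1$ gives $\sqrt R\ge e^{-S/2}\ge1-S/2$. Also, $\mathbb E[S\mathbf 1_E]\le\mathbb ES+T\Delta$. Hence
$$1-\mathbb E\sqrt R\le\Delta+\tfrac12\mathbb E[S\mathbf 1_E]\le\frac12\Big(\frac1N\sum_tc_t+(T+2)\Delta\Big).$$
Substituting in (4) proves the theorem. ∎

For the example after the theorem, note that $\mathrm d\mu_t/\mathrm d\pi_t=K_t^s(1/G_t)$. With $f=1/G_t-1$, we get $2\delta_t\le\|K_t^sf\|_2=\langle f,K_t^{2s}f\rangle^{1/2}$.

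### B.2 Proof of Theorem 2

We apply Theorem 1 with $a=1/4$. Fix $t$. Unless indicated otherwise, expectations refer to a forward move from $\pi_{t-1}$. Write
$$W=\frac1\tau\sum_{r=1}^\tau W^{(r)},\qquad W^{(r)}=\frac1\ell\sum_{i=0}^{\ell-1}G_t(y_{r+i\tau}).$$
The $W^{(r)}$ have the same law, and $\mathbb EW=1$.

**Step 1: small weights are rare.** We use the standard operator argument for Markov chain tail bounds (see Gillman, 1998). Let $h=e^{-2G_t}$. The function $z\mapsto e^{-2z^2}$ has Lipschitz constant $2e^{-1/2}$, and $\pi_{t-1}(|\sqrt{G_t}-1|)\le H_t\le1/4$. Thus
$$\pi_{t-1}(h)\le e^{-2}+\tfrac12e^{-1/2}.$$

Let $A$ be the operator $f\mapsto\sqrt h\,K_{t-1}^\tau(\sqrt h\,f)$ on $L^2(\pi_{t-1})$. Split $K_{t-1}^\tau$ into the projection on constants and a remainder of norm at most $1/16$. Since $h\le1$, this gives $\|A\|\le\pi_{t-1}(h)+1/16$. By convexity,
$$\mathbb Ee^{-2\ell W}\le\mathbb Ee^{-2\ell W^{(1)}}=\langle\sqrt h,A^{\ell-1}\sqrt h\rangle\le\big(\pi_{t-1}(h)+\tfrac1{16}\big)^\ell .$$
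Markov's inequality now yields
$$p_t\le e^{\ell/2}\,\mathbb Ee^{-2\ell W}\le\Big(e^{-3/2}+\frac12+\frac{e^{1/2}}{16}\Big)^\ell\le\Big(\frac56\Big)^\ell .$$

**Step 2: the move ends near equilibrium.** By (1), the measure $\mathsf P_t(x'\in\cdot\,,\,W\ge1/4)$ has $\pi_t$-density
$$u(x')=\mathbb E_{\mathsf Q_t}\big[W^{-1}\mathbf 1\{W\ge1/4\}\mid x'\big].$$
Its mean is $1-p_t$. The backward move begins with $m$ steps of $K_t^*$, so $u=(K_t^*)^mv$ for a function $v$ with values in $[0,4]$. Such a function has standard deviation at most $2$. Assumption 1 passes to adjoints, so $\|u-(1-p_t)\|_{L^2(\pi_t)}\le2\cdot16^{-\ell}$. Since $\mu_t\ge u\,\pi_t$,
$$\delta_t\le\pi_t\big((1-u)_+\big)\le p_t+\tfrac12\|u-(1-p_t)\|_{L^1(\pi_t)}\le p_t+16^{-\ell}.$$
Consequently, $(T+2)\sum_t(p_t+\delta_t)\le9T^2(5/6)^\ell$.

**Step 3: the main term.** For every $z\ge0$,
$$\frac1{\max(z,1/4)}+z-2\le9(\sqrt z-1)^2 .$$
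Indeed, for $z\ge1/4$ the left side equals $(\sqrt z-1)^2(1+z^{-1/2})^2$. For $z<1/4$ the left side is at most $9/4$ and the right side is at least $9/4$. Since $\mathbb EW=1$, it follows that $c_t\le9\,\mathbb E(\sqrt W-1)^2$.

The function $(\sqrt z-1)^2$ is convex, so $\mathbb E(\sqrt W-1)^2\le\pi_{t-1}\big((\sqrt{G_t}-1)^2\big)=H_t^2$. When $\chi_t^2$ is finite, Assumption 1 also gives
$$\mathbb E(\sqrt W-1)^2\le\mathrm{Var}[W]\le\mathrm{Var}[W^{(1)}]\le\frac{\chi_t^2}\ell\Big(1+2\sum_{i\ge1}16^{-i}\Big)\le\frac{2\chi_t^2}\ell .$$
Theorem 1 and $\sqrt{x+y}\le\sqrt x+\sqrt y$ give (2). A worker makes one forward move and at most one backward move per level, which gives the step count. ∎

## C Supplement for Section 4

### C.1 Proof of Corollary 1

We have $\partial_\beta\sqrt{\pi_\beta}=\frac12(\partial_\beta\log\pi_\beta)\sqrt{\pi_\beta}$. Minkowski's integral inequality gives
$$H_t\le\frac12\int_{\beta_{t-1}}^{\beta_t}\lambda(\beta)\,\mathrm d\beta=\frac\Lambda{2T}\le\frac14 .$$
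Thus Assumption 2 holds and $\sum_tH_t^2\le\Lambda^2/(4T)$. Apply (2) and (3). ∎

### C.2 Proof of Proposition 2

With exact sampling, the $\hat w_t$ are independent. Put $D=\Lambda^2/T^2\le1$. Under $\mathsf Q_t$, the variable $U=1/W$ has the law of $\exp(\sqrt D\,\zeta-D/2)$, with $\zeta$ standard normal. Let $\bar U$ be the average of $N$ independent copies $U_1,\dots,U_N$. By (1) and exchangeability,
$$\mathbb E\big[(\hat w_tZ_{t-1}/Z_t)^2\big]=\mathbb E[U_1/\bar U^2]=\mathbb E[1/\bar U].$$
The identity $1/u=1-(u-1)+(u-1)^2-(u-1)^3/u$ gives
$$\mathbb E[1/\bar U]=1+\frac{e^D-1}N-\mathbb E\big[(\bar U-1)^3/\bar U\big].$$

The Marcinkiewicz–Zygmund inequality gives $\|\bar U-1\|_6=O(\sqrt{D/N})$, and convexity gives $\|1/\bar U\|_2\le\|1/U\|_2\le e^{3/2}$. By Cauchy–Schwarz, the last term is $O((D/N)^{3/2})$. Hence $\log\mathbb E[1/\bar U]=(D/N)(1+O(\sqrt D))$. Summing over the $T$ levels proves the claim. ∎

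### C.3 Proof of Theorem 3

We combine Halmos's (1946) argument for symmetric unbiased estimators with completeness of the Gaussian location family. Note that $Z=\int e^{\Lambda\theta+\Lambda^2/2}\rho(\mathrm d\theta)$.

(a) Draw $\theta_1,\dots,\theta_n$ independently from $\rho$. Given these, draw independent $\zeta_{ij}\sim\mathcal N(\theta_i,1)$ for $i\in[n]$ and $j\in[k]$. When the algorithm creates the $j$th state of family $i$ at parameter $\beta$, give it $x=\zeta_{ij}+\beta\Lambda$, with $\beta=0$ for a reference draw. This reproduces the law of its observations. Thus $\hat Z$ is a function, not depending on $\rho$, of the array $\zeta$ and independent randomness.

The row means $\bar\zeta=(\bar\zeta_1,\dots,\bar\zeta_n)$ are sufficient for $\theta_{1:n}$. Take the conditional expectation of $\hat Z$ given $\bar\zeta$, and average it over permutations of the rows. Call the result $h(\bar\zeta)$, and put
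$$\psi(\theta_{1:n})=\mathbb E[h(\bar\zeta)\mid\theta_{1:n}]-\frac1n\sum_ie^{\Lambda\theta_i+\Lambda^2/2}.$$
This function is symmetric. It is well defined everywhere, because $\hat Z$ is integrable when $\rho$ charges all the $\theta_i$.

Unbiasedness gives $\int\psi\,\mathrm d\rho^{\otimes n}=0$ for all finitely supported $\rho$. Let $\rho$ put mass $q_i$ at $\theta_i$. The integral is a homogeneous polynomial in $q$ that vanishes on the simplex, so it vanishes identically. Its coefficient of $q_1\cdots q_n$ is $n!\,\psi(\theta_{1:n})$. Hence $\psi=0$, and completeness gives, almost everywhere,
$$h(\bar\zeta)=\frac1n\sum_i\exp\Big(\Lambda\bar\zeta_i+\frac{\Lambda^2}2-\frac{\Lambda^2}{2k}\Big).$$

Now let $\rho$ be the point mass at zero, and put $Y=h(\bar\zeta)/Z$ and $\sigma^2=\Lambda^2/k$. Then $Y$ is an average of $n$ independent lognormal variables with mean one and log-variance $\sigma^2$. The rows are exchangeable, so Jensen's inequality gives $\mathbb E\phi(\hat Z/Z)\ge\mathbb E\phi(Y)$ for every convex $\phi$.

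Taking $\phi(y)=(y-1)^2$ proves the first bound. For the second, subadditivity of the square root gives $\mathbb E\sqrt Y\le\sqrt n\,e^{-\sigma^2/8}$, and
$$\mathbb E|Y-1|=2-2\,\mathbb E\min(Y,1)\ge2-2\,\mathbb E\sqrt Y .$$

(b) Restrict to point masses $\rho$. All states can then be generated from a single row of $n$ variables with law $\mathcal N(\theta,1)$. Sufficiency, completeness and Jensen's inequality apply as above, with one row and $\sigma^2=\Lambda^2/n$. ∎

### C.4 Proof of Theorem 4

**Construction.** A state is $(\xi,x)\in\{0,1\}^J\times\mathbb R^J$. Under $\eta$, the vector $\xi$ is uniform, and the $x_i\sim\mathcal N(2\xi_i/L,1)$ are independent given $\xi$. Stage $i\in[J]$ consists of the levels $(i-1)L<t\le iL$, where $g_t=e^{x_i}$. Let $E=\{\sum_i\xi_i\ge3J/4\}$. The last weight is $g_T=1$ in the first problem and $g_T=1+\mathbf 1_E$ in the second.

In stage $i$, the kernel $K_t$ keeps $\xi_1,\dots,\xi_i$ and redraws everything else from its conditional law under $\pi_t$. In particular, it redraws the later bits uniformly. The kernel $K_0$ samples from $\eta$, and $K_T=K_{T-1}$. These are Gibbs kernels in both problems, so they are reversible.

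Under $\pi_{T-1}$, each bit is zero with probability $1/(1+e^2)<1/8$. Markov's inequality gives $\pi_{T-1}(E)\ge1/2$. The two normalising constants therefore differ by a factor of at least $3/2$.

**Part (a).** For $0\le t<T$, let $h_t(\xi,x)$ be the expected product of the remaining AIS weights, starting from $(\xi,x)$ at level $t$. Let $M_t$ be the running SMC estimate multiplied by the average of $h_t$ over the propagated particles. Then $M_t$ is a martingale, with $M_{-1}=Z$ and $M_{T-1}=\hat Z$. Given the past, the particles are independent draws from a mixture $\Phi$ of the laws $K_t(z,\cdot)$. Hence
$$\mathbb E[M_t^2\mid\text{past}]=M_{t-1}^2\Big(1+\frac1N\Big[\frac{\Phi(h_t^2)}{\Phi(h_t)^2}-1\Big]\Big).$$

Suppose level $t+1$ lies in stage $i$. Then $h_t$ is $e^{x_i}$ times a function of $\xi$. Under $\Phi$, the variable $x_i$ is Gaussian with unit variance given $\xi$, so $\Phi(h_t^2\mid\xi)=e\,\Phi(h_t\mid\xi)^2$.

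As $\xi$ varies, $\Phi(h_t\mid\xi)$ changes by a factor of at most $2e^2$. The factor $e^2$ comes from the rest of stage $i$, and the factor $2$ from $g_T$. Thus $\Phi(h_t^2)\le2e^3\,\Phi(h_t)^2$. This also holds for $h_{T-1}=g_T\in[1,2]$. Since $2e^3-1<40$, multiplying over the $T$ levels proves (a).

**Part (b).** Reveal $x$ and $g_T$ at every state, which determines all the density ratios. Consider one worker on the first problem. Define a null model by deleting the mean shifts $2\xi_i/L$ from every Gaussian draw.

In the null model, the worker's observations and decisions are independent of all the bits. Each of its states therefore has a uniform $\xi$. By Hoeffding's inequality, it creates a state in $E$ with probability at most $ke^{-J/8}$.

Each call contributes a factor to the likelihood ratio of the true model against the null. That factor has conditional second moment at most $e^{4J/L^2}$. By Cauchy–Schwarz, the true probability of creating a state in $E$ is at most
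$$\sqrt k\,\exp\Big(\frac{2Jk}{L^2}-\frac J{16}\Big)\le\sqrt k\,e^{-J/32}.$$

Run the scheme on both problems with the same random inputs. The outputs agree unless some worker creates a state in $E$. The two accuracy intervals are disjoint, so the outputs must differ with probability at least $1/3$. A union bound over the workers gives $N\sqrt k\,e^{-J/32}\ge1/3$. ∎

## D Supplement for Section 5

### D.1 Proof of Corollary 2

Given $X_0\in A$, Algorithm 1 coincides with the algorithm for the measures $\gamma_t\mathbf 1_A/\eta(A)$, whose final mass is $Z\pi(A)/\eta(A)$. Let $Y=\pi(A)/\eta(A)$ for the cell containing $X_0$.

If $\pi(A)=0$, then $\hat Z=0$ almost surely on that cell, by Proposition 1. On the other cells, Theorem 2 applies. Therefore
$$\mathbb E|\hat Z/Z-Y|\le\sum_A\pi(A)\,\epsilon=\epsilon.$$
The variable $Y$ has mean one, and its variance is the bracket in the statement. The triangle inequality and Cauchy–Schwarz complete the proof. ∎

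### D.2 Proof of Theorem 5

We use the following result of Andrieu, Lee and Vihola (2018); see also Lindsten et al. (2015). Consider a model of length at most $q$ whose transition densities and likelihoods lie in $[1/b,b]$. The conditional SMC kernel with $q+1$ particles is reversible for the path posterior. From every starting path, it dominates $\epsilon_b$ times that posterior, where $\epsilon_b>0$ depends only on $b$.

Let $K_t$ apply this kernel to the last $\min(q,t)$ coordinates of $x_{1:t}$, given the earlier ones. Define the moves as follows.

- *Forward.* Append $x_t\sim f_t(x_{t-1},\cdot)$, record $w=g_t(x_t)$, and apply $K_t^s$.
- *Backward.* Apply $K_t^s$ and return $g_t$ at the last coordinate.

Weighting the extended path by $W$ gives it the law $\pi_t$. Reversibility of $K_t$ then gives (1).

Put $B=b^2$ and $U_t=Z_t/(Z_{t-1}g_t)$. Then $U_t\in[1/B,B]$ and $\pi_t(U_t)=1$. Under $\pi_t$, the path is a Markov chain whose transitions are proportional to $f_i(x,x')h_i(x')$ for positive functions $h_i$. Each transition therefore dominates $1/B$ times a probability measure that does not depend on $x$.

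It follows that the conditional mean of $U_t$, given the coordinates before the block, is within $B(1-1/B)^q$ of one. Combining this with the minorisation gives
$$\sup|K_t^sU_t-1|\le B(1-1/B)^q+B(1-\epsilon_b)^s.$$
Choose $q,s=O_b(\log N)$ so that the right side is at most $1/N$. Each move then costs $O(sq^2)=O_b(\log^3N)$.

Let $\bar U_t=N^{-1}\sum_n1/W_t^n$. Given the spine, the $\bar U_t$ are independent. Each has conditional mean within $B/N$ of one and conditional variance at most $B^2/N$. For $u\ge1/B$, Taylor's theorem gives $u^{-2}\le1-2(u-1)+3B^4(u-1)^2$. Thus
$$\mathbb E[\bar U_t^{-2}\mid\text{spine}]\le1+\frac{2B}N+\frac{6B^6}N\le1+\frac{8B^6}N.$$
Since $\hat Z/Z=\prod_t\bar U_t^{-1}$ has mean one, multiplying over $t$ proves the theorem. ∎
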